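\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cont}{\mathcal C(\X)}
\newcommand{\prob}{\mathcal M_1^+(\X)}
\newcommand{\OT}{\mathrm{OT}_\eps}
\newcommand{\Sk}{\mathsf S_\eps}
\newcommand{\B}{\mathsf B_\eps}
\newcommand{\hB}{\widehat{\mathsf B}_\eps}
\newcommand{\T}{\mathsf T}
\newcommand{\D}{\mathsf D}
\newcommand{\cost}{\mathsf c}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\tv}[1]{\|#1\|_{TV}}
\newcommand{\sn}[1]{\|#1\|_\infty}
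\DeclareMathOperator{\osc}{osc}

\title{\bf Lipschitz Continuity of Sinkhorn Potentials\\ via a Comparison Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Luise, Salzo, Pontil and Ciliberto that Sinkhorn potentials are Lipschitz functions of the marginals in Total Variation. The proof evaluates the optimality conditions at a single point, where the ratio of two solutions is largest. It uses no contraction property of the Sinkhorn map, no projective metric and no linearization. For a cost with values in $[0,\D]$, it lowers the Lipschitz constant from $2\eps e^{3\D/\eps}$ to $\eps e^{\D/\eps}(e^{\D/\eps}-1)$, which we show to be optimal. We then recover the sample complexity of the potentials and the Frank-Wolfe rates for Sinkhorn barycenters, without Sobolev estimates or kernel mean embeddings.
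\end{abstract}

\section{Introduction}

Barycenters with respect to optimal transport \cite{AC} average probability measures in a way that respects the geometry of the underlying space. Entropic regularization \cite{Cuturi} and its debiased form, the Sinkhorn divergence \cite{GPC,Feydy}, make such averages cheaper to compute. Luise, Salzo, Pontil and Ciliberto \cite{LSPC} showed that the Frank-Wolfe (FW) algorithm finds Sinkhorn barycenters at rate $O(1/k)$ without a prescribed support. The theorem at the center of their analysis, \cite[Thm.~4]{LSPC}, concerns the Sinkhorn potentials $u,u'$ of two pairs of measures $(\alpha,\beta)$ and $(\alpha',\beta')$. For a cost with values in $[0,\D]$, and potentials vanishing at a common point, it gives
\begin{equation}\label{eq:old}
\sn{u-u'}\le 2\eps e^{3\D/\eps}\big(\tv{\alpha-\alpha'}+\tv{\beta-\beta'}\big).
\end{equation}

Uniform estimates of this kind have mainly been obtained in two ways. The first has three steps: $i$) prove that the Sinkhorn map is a strict contraction modulo constants, $ii$) bound the change of this map when the marginals change, and $iii$) combine the two to compare the fixed points. This is the method of \cite{LSPC}, of \cite{DDD} for the Wasserstein distance, and of the recent works \cite{Belomestny,BM}. All of them take step $i$) from the Birkhoff-Hopf theorem for Hilbert's metric. That step can also be carried out by an elementary argument of Doeblin type (see \cite{Vialard}), and this gives the simplest previous proof of \eqref{eq:old} that we know. The second way is to linearize the optimality conditions and bound the inverse of the linearization \cite{CL,CCL}. It is longer, but covers more than two marginals. For estimates in $L^2$ of the marginals, one can instead use strong concavity of the dual problem \cite{RS}.

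In this work we compare the two solutions directly, so that steps $i$) and $iii$) disappear. The whole argument is about as long as step $ii$). Two of its ingredients are classical. Looking at the extreme ratio of two solutions is the usual way to prove uniqueness in matrix scaling \cite{Sinkhorn}, and subtracting from a positive kernel its lower bound is Doeblin's device. Our observation is that, if one marginal is kept fixed and the solutions are normalized by their mass, these two ideas give a quantitative bound in one line. We have not found this bound, or the optimal constant it yields, in the literature.

\paragraph{Contributions.} $i$) We prove a comparison principle for Sinkhorn potentials, and deduce all the assertions of \cite[Thm.~4]{LSPC} under the same hypotheses. $ii$) We show that the resulting constant is the best possible in terms of $\D$ and $\eps$. $iii$) Using standard arguments, we recover the sample complexity and convergence theorems \cite[Thms.~5--7]{LSPC}, with explicit constants and with a Lipschitz cost in place of a smooth one.

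\medskip
Sec.~\ref{sec:background} fixes the notation. Sec.~\ref{sec:lipschitz} contains the main theorem and its complete proof. Sec.~\ref{sec:convergence} states the consequences for barycenters, which are proved in the supplementary material, and Sec.~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

We work in the setting of \cite{LSPC}. The set $\X\subset\R^d$ is compact, the cost $\cost\colon\X\times\X\to\R$ is continuous, symmetric and nonnegative, $\D=\max\cost>0$, and $\eps>0$. We abbreviate
\[
\kappa=e^{\D/\eps},\qquad \Lambda=\eps\kappa(\kappa-1).
\]
For $w\in\cont$ we write $\scal w\mu=\int w\,d\mu$ and $\osc w=\max w-\min w$. The norm $\tv\cdot$ is dual to $\sn\cdot$, so the set $\prob$ of probability measures has diameter at most $2$. Subtracting from $w$ the midpoint of its range shows that
\begin{equation}\label{eq:pairing}
|\scal w{\mu-\mu'}|\le\tfrac12\osc(w)\,\tv{\mu-\mu'}\qquad\text{for }\mu,\mu'\in\prob.
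\end{equation}

The entropic transport cost of $\alpha,\beta\in\prob$ is, in its dual form \cite{Feydy},
\begin{equation}\label{eq:dual}
\OT(\alpha,\beta)=\max_{u,v\in\cont}\ \scal u\alpha+\scal v\beta-\eps\iint\Big(e^{\frac{u(x)+v(y)-\cost(x,y)}\eps}-1\Big)\,d\alpha(x)\,d\beta(y).
\end{equation}
We call $(u,v)\in\cont^2$ a pair of {\em Sinkhorn potentials} of $(\alpha,\beta)$ if it satisfies the optimality conditions of \eqref{eq:dual} at every point of $\X$, namely
\begin{equation}\label{eq:system}
u=\T_\beta v,\quad v=\T_\alpha u,\qquad\text{where}\quad(\T_\mu w)(x)=-\eps\log\int e^{\frac{w(y)-\cost(x,y)}\eps}\,d\mu(y).
\end{equation}
Since $\T_\mu$ reverses order and $\T_\mu(w+s)=\T_\mu w-s$ for constants $s$, it is nonexpansive for $\sn\cdot$. We fix $x_o\in\X$ and call the potentials {\em anchored} if $u(x_o)=0$. The following standard result defines the gradient of $\OT$.

\begin{proposition}[see \cite{Feydy}]\label{prop:gradient}
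Every $(\alpha,\beta)\in\prob^2$ has exactly one pair of anchored potentials, denoted by $\nabla\OT(\alpha,\beta)=(u,v)$. For $\alpha',\beta'\in\prob$, the derivative of $\OT$ at $(\alpha,\beta)$ in the direction $(\alpha'-\alpha,\beta'-\beta)$ equals $\scal u{\alpha'-\alpha}+\scal v{\beta'-\beta}$.
\end{proposition}

\noindent Our main estimate uses only the existence of potentials. For completeness, Appendix~\ref{app:gradient} proves existence directly and then derives the other two claims from that estimate.

\paragraph{Sinkhorn barycenters.} Let $\beta_1,\dots,\beta_m\in\prob$ and let $\omega_1,\dots,\omega_m\ge0$ have sum one. The Sinkhorn divergence and the barycenter functional are
\[
\Sk(\alpha,\beta)=\OT(\alpha,\beta)-\tfrac12\OT(\alpha,\alpha)-\tfrac12\OT(\beta,\beta),\qquad
\B(\alpha)=\sum_{j=1}^m\omega_j\,\Sk(\alpha,\beta_j).
\]
By symmetry and uniqueness, the two potentials of $(\alpha,\alpha)$ differ by a constant. Writing $\nabla_1\OT$ for the first component of $\nabla\OT$, the directional derivatives of $\Sk(\cdot,\beta)$ and $\B$ are therefore represented by
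\begin{equation}\label{eq:gradS}
\nabla[\Sk(\cdot,\beta)](\alpha)=\nabla_1\OT(\alpha,\beta)-\nabla_1\OT(\alpha,\alpha),\qquad
\nabla\B=\sum_{j=1}^m\omega_j\nabla[\Sk(\cdot,\beta_j)].
\end{equation}

\section{Lipschitz continuity by comparison}\label{sec:lipschitz}

Our main result is the following. Since $\Lambda\le2\eps e^{3\D/\eps}$, it contains \cite[Thm.~4]{LSPC}.

\begin{theorem}\label{thm:main}
Let $(u,v)$ and $(u',v')$ be anchored potentials of $(\alpha,\beta)$ and $(\alpha',\beta')$ in $\prob^2$. Then
\begin{equation}\label{eq:main}
\max\big\{\sn{u-u'},\sn{v-v'}\big\}\le\Lambda\big(\tv{\alpha-\alpha'}+\tv{\beta-\beta'}\big).
\end{equation}
Thus both components of $\nabla\OT$ are $\Lambda$-Lipschitz, while $\nabla[\Sk(\cdot,\beta)]$ and $\nabla\B$ are $3\Lambda$-Lipschitz. All these bounds also hold with $\osc$ in place of $\sn\cdot$.
\end{theorem}

\paragraph{Normalization.} We scale the Gibbs kernel so that its minimum is one:
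\[
K_x(y)=e^{(\D-\cost(x,y))/\eps}\in[1,\kappa].
\]
Given potentials $(u,v)$ of $(\alpha,\beta)$, anchored or not, put $t=\scal{e^{v/\eps}}\beta$, $f=t\,e^{(u-\D)/\eps}$ and $g=e^{v/\eps}/t$. We call $(f,g)$ the {\em scalings} of $(\alpha,\beta)$. By \eqref{eq:system}, for all $x,y\in\X$,
\begin{equation}\label{eq:scalings}
\frac1{f(x)}=\scal{K_x\,g}\beta,\qquad\frac1{g(y)}=\scal{K_y\,f}\alpha,\qquad\scal g\beta=1.
\end{equation}
The first and third equations give $1\le1/f\le\kappa$, and the second then gives $1/g\ge1/\kappa$. Hence
\begin{equation}\label{eq:bounds}
1/\kappa\le f\le1,\qquad0<g\le\kappa.
\end{equation}

\begin{lemma}[Comparison principle]\label{lem:comparison}
Let $(f,g)$ and $(f',g')$ be scalings of $(\alpha,\beta)$ and $(\alpha,\beta')$, and set
\[
Z(x)=\scal{(K_x-1)\,g}{\beta-\beta'}.
\]
Then $f'/f$ and $g/g'$ take their values in $[1+\min Z,\ 1+\max Z]$.
\end{lemma}

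\begin{proof}
Let $M$ be the maximum of $f'/f$, attained at $x$. Since $f'\le Mf$, the second equation in \eqref{eq:scalings} gives $g\le Mg'$. The first equation at $x$ gives $\scal{K_x\,g}\beta=\scal{K_x\,Mg'}{\beta'}$. Using $\scal g\beta=\scal{g'}{\beta'}=1$ and then $K_x\ge1$, we get
\[
M-1=\scal{(K_x-1)\,g}\beta-\scal{(K_x-1)\,Mg'}{\beta'}\le\scal{(K_x-1)\,g}{\beta-\beta'}=Z(x).
\]
Both ratios are at most $M$, so the upper bound follows. If $M$ is instead the minimum of $f'/f$, then $g\ge Mg'$ and the displayed inequality is reversed, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Passing through the pair $(\alpha,\beta')$, we may assume that only one marginal changes. Suppose that $\alpha=\alpha'$. By \eqref{eq:bounds} we have $0\le(K_x-1)g\le\kappa(\kappa-1)$, so \eqref{eq:pairing} gives
\[
Z\le\eta:=\tfrac12\kappa(\kappa-1)\tv{\beta-\beta'}.
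\]
By Lemma~\ref{lem:comparison}, $\log(f'/f)$ and $\log(g/g')$ are at most $\log(1+\eta)\le\eta$. Exchanging $\beta$ and $\beta'$ shows that they are at least $-\eta$. Hence $\osc(u-u')$ and $\osc(v-v')$ are at most $2\eps\eta=\Lambda\tv{\beta-\beta'}$. The anchoring was not used, so the case $\beta=\beta'$ follows by exchanging the roles of the two marginals.

To pass to the uniform norm, note that $\sn w\le\osc w$ whenever $\min w\le0\le\max w$. This applies to $u-u'$, which vanishes at $x_o$. If $\beta=\beta'$, it also applies to $v-v'$, because $(\T_\beta v)(x_o)=(\T_\beta v')(x_o)$. If $\alpha=\alpha'$, then $\sn{v-v'}=\sn{\T_\alpha u-\T_\alpha u'}\le\sn{u-u'}$. This proves \eqref{eq:main}. Finally, the two terms of $\nabla[\Sk(\cdot,\beta)]$ in \eqref{eq:gradS} have Lipschitz constants $\Lambda$ and $2\Lambda$, and $\nabla\B$ is a convex combination of such gradients.
\end{proof}

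\begin{remark}[Optimality of the constant]
For any $\D,\eps>0$, no constant smaller than $\Lambda$ is valid in \eqref{eq:old} for all $\X$, even for the quadratic cost. Let $\X=\{z_0,z_1,z_2\}$ be the vertices of an equilateral triangle of side $\sqrt\D$, with $\cost(x,y)=\|x-y\|^2$ and $x_o=z_2$. Then $K_x(y)$ equals $\kappa$ if $x=y$ and $1$ otherwise. For $0<t<1$ take
\[
\alpha=\alpha'=\delta_{z_0},\qquad\beta=(1-t)\delta_{z_0}+t\delta_{z_1},\qquad\beta'=(1-t)\delta_{z_0}+t\delta_{z_2}.
\]
By \eqref{eq:scalings}, both $g$ and $g'$ are proportional to $(1,\kappa,\kappa)$, and so
\[
u'(z_1)=-u(z_1)=\eps\log\frac{1-t+t\kappa^2}{1-t+t\kappa}=\Lambda t+O(t^2).
\]
Since $\tv{\beta-\beta'}=2t$, the ratio $|u(z_1)-u'(z_1)|/\tv{\beta-\beta'}$ tends to $\Lambda$ as $t\to0$.
\end{remark}

\section{Convergence analysis}\label{sec:convergence}

We now turn to the algorithm of \cite{LSPC}. Let $\gamma_k=2/(k+2)$, and let $\Delta_k\ge0$ be tolerances such that $\Delta_k/\gamma_k$ is nondecreasing. Starting from $\alpha_0\in\prob$, FW computes $w_k=\nabla\B(\alpha_k)$ and sets
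\begin{equation}\label{eq:fw}
\alpha_{k+1}=(1-\gamma_k)\alpha_k+\gamma_k\delta_{x_{k+1}},\qquad\text{where}\quad w_k(x_{k+1})\le\min w_k+\Delta_k/2.
\end{equation}
As in \cite{LSPC}, the results on FW require $\Sk(\cdot,\beta)$ to be convex for every $\beta$. This holds when $\cost$ is Lipschitz and $e^{-\cost/\eps}$ is a positive definite universal kernel \cite[Thm.~1]{Feydy}, for instance for the quadratic cost.

\begin{theorem}\label{thm:fw}
Suppose that $\Sk$ is convex in its first argument. Then the iterates \eqref{eq:fw} satisfy, for all $k\ge0$,
\[
\B(\alpha_k)-\inf\B\le\frac{12\Lambda}{k+2}+\Delta_k.
\]
\end{theorem}

\noindent With $\Delta_k=0$ this implies the bound $48\eps e^{3\D/\eps}/(k+2)$ of \cite[Thm.~5]{LSPC}. The proof, in Appendix~\ref{app:fw}, inserts Thm.~\ref{thm:main} into the usual FW recursion.

\paragraph{Sampled measures.} Measures with infinite support are replaced in practice by empirical ones. For the rest of this section we assume that
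\begin{equation}\label{eq:lipcost}
|\cost(x,y)-\cost(x',y)|\le L\|x-x'\|\quad\text{on }\X,\qquad\text{and we set}\quad r=\D+6\sqrt d\,L\operatorname{diam}(\X).
\end{equation}
This is weaker than the hypothesis in \cite{LSPC}, where $\cost$ is of class $\mathcal C^{s+1}$, $s>d/2$, on a compact Lipschitz domain.

\begin{theorem}[Sample complexity]\label{thm:sample}
Assume \eqref{eq:lipcost}. Let $\alpha,\beta\in\prob$, let $\hat\beta$ be the empirical measure of $n$ independent draws from $\beta$, and let $\tau\in(0,1]$. With probability at least $1-\tau$,
\[
\sn{\nabla_1\OT(\alpha,\beta)-\nabla_1\OT(\alpha,\hat\beta)}\le2r\Big(1+\frac\D\eps\Big)e^{2\D/\eps}\sqrt{\frac{\log(3/\tau)}n}.
\]
\end{theorem}

\noindent The reason is that the function $Z$ of Lemma~\ref{lem:comparison} involves only the scaling $g$ of the unperturbed problem. For $\beta'=\hat\beta$ it is an ordinary empirical process indexed by $x\in\X$, and no regularity of the potentials is needed to bound it. A uniform $n^{-1/2}$ rate for Lipschitz costs was obtained earlier by Belomestny \cite{Belomestny}, who combines a similar process with the Birkhoff-Hopf theorem.

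\begin{theorem}\label{thm:general}
Assume \eqref{eq:lipcost} and that $\Sk$ is convex in its first argument. Let $\hat\beta_1,\dots,\hat\beta_m$ be the empirical measures of independent samples of size $n$ from $\beta_1,\dots,\beta_m$, and let $(\alpha_k)$ be generated by \eqref{eq:fw} applied to $\hat\beta_1,\dots,\hat\beta_m$. For $\tau\in(0,1]$, with probability at least $1-\tau$, we have for all $k\ge0$
\[
\B(\alpha_k)-\inf\B\le\frac{12\Lambda}{k+2}+\Delta_k+2re^{\D/\eps}\sqrt{\frac{\log(3/\tau)}n}.
\]
\end{theorem}

\noindent Both theorems are proved in Appendix~\ref{app:sample}. To compare them with \cite{LSPC}, put $\bar r=r/\D\ge1$, which does not depend on $\eps$, and note that $a\le e^a$ and $a(1+a)\le2e^a$ for $a=\D/\eps$. For $\Delta_k=0$ and $k\ge1$, the two right-hand sides are then at most
\[
\frac{4\bar r\eps e^{3\D/\eps}\log(3/\tau)}{\sqrt n}\qquad\text{and}\qquad\frac{14\bar r\eps e^{3\D/\eps}\log(3/\tau)}{\min(k,\sqrt n)}.
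\]
These are the bounds of \cite[Thms.~6 and 7]{LSPC}, where the numerical factors are $8$ and $64$.

\section{Conclusion}\label{sec:conclusion}

We derived the Lipschitz continuity of Sinkhorn potentials, with the optimal constant, from the optimality conditions at one extremal point. Combined with standard tools, this gives the convergence guarantees for free-support Sinkhorn barycenters without Perron-Frobenius theory or Sobolev regularity. The argument concerns exact potentials and says nothing about the speed of the Sinkhorn-Knopp iteration, for which contraction remains the natural tool. It also relies on a bound for one scaling producing a bound for the other, and we do not know whether it has an analogue for three or more marginals.

\newpage
\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section*{\LARGE Supplementary Material}

The appendices contain the standard arguments that connect Sec.~\ref{sec:lipschitz} to the barycenter problem.

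\paragraph{Appendix~\ref{app:gradient}: existence of potentials and differentiability.} We prove Prop.~\ref{prop:gradient}, again without a contraction argument.

\paragraph{Appendix~\ref{app:fw}: the Frank-Wolfe recursion.} We prove Thm.~\ref{thm:fw}.

\paragraph{Appendix~\ref{app:sample}: sample complexity.} We recall three textbook inequalities and prove Thms.~\ref{thm:sample} and \ref{thm:general}.

\section{Existence of potentials and differentiability}\label{app:gradient}

\begin{proof}[Proof of Prop.~\ref{prop:gradient}]
{\em Existence.} We follow the fixed point argument of Menon \cite{Menon}. By its definition, every function $u=\T_\mu w$ satisfies
\begin{equation}\label{eq:modulus}
|u(x)-u(x')|\le\max_y|\cost(x,y)-\cost(x',y)|\le\D\qquad\text{for all }x,x'\in\X.
\end{equation}
The functions that satisfy \eqref{eq:modulus} and vanish at $x_o$ form a nonempty convex subset of $\cont$, which is compact by the Arzel\`a-Ascoli theorem. The continuous map $u\mapsto\T_\beta\T_\alpha u-(\T_\beta\T_\alpha u)(x_o)$ sends this set into itself, so it has a fixed point $u$ by Schauder's theorem. Put $v=\T_\alpha u$, so that $\T_\beta v=u+s$ for some $s\in\R$. The function $p(x,y)=e^{(u(x)+v(y)-\cost(x,y))/\eps}$ satisfies
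\[
\int p(x,y)\,d\alpha(x)=1\quad\text{for all }y,\qquad\int p(x,y)\,d\beta(y)=e^{-s/\eps}\quad\text{for all }x.
\]
Fubini's theorem gives $s=0$, so $(u,v)$ are anchored potentials.

{\em Uniqueness.} Estimate \eqref{eq:main} is now available. Apply it with $(\alpha',\beta')=(\alpha,\beta)$.

{\em Differentiability.} The objective in \eqref{eq:dual} is concave and its first variation vanishes at $(u,v)$. Hence $\OT(\alpha,\beta)=\scal u\alpha+\scal v\beta$. Use $(u,v)$ as a competitor for $\OT(\alpha',\beta')$. Since $p-1$ integrates to zero against $\alpha$ in $x$ and against $\beta$ in $y$, we obtain
\begin{equation}\label{eq:support}
\OT(\alpha',\beta')-\OT(\alpha,\beta)\ge\scal u{\alpha'-\alpha}+\scal v{\beta'-\beta}-\eps\scal{p-1}{(\alpha'-\alpha)\otimes(\beta'-\beta)}.
\end{equation}
Here $0<p(x,y)=f(x)K_x(y)g(y)\le\kappa^2$ by \eqref{eq:bounds}, whatever the marginals. For $t\in[0,1]$ let $(\alpha_t,\beta_t)=(1-t)(\alpha,\beta)+t(\alpha',\beta')$, and apply \eqref{eq:support} to $(\alpha,\beta)$ and $(\alpha_t,\beta_t)$ in both orders. The last term is $O(t^2)$, and the two pairs of anchored potentials differ by $O(t)$ by \eqref{eq:main}. Therefore
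\[
\OT(\alpha_t,\beta_t)-\OT(\alpha,\beta)=t\scal u{\alpha'-\alpha}+t\scal v{\beta'-\beta}+O(t^2).\qedhere
\]
\end{proof}

\section{The Frank-Wolfe recursion}\label{app:fw}

The induction below is the classical one \cite{Jaggi}, with tolerances handled as in \cite{LSPC}.

\begin{proof}[Proof of Thm.~\ref{thm:fw}]
Let $\alpha,\mu\in\prob$ and $t\in[0,1]$. By Thm.~\ref{thm:main}, the function $\nabla\B(\alpha+t(\mu-\alpha))-\nabla\B(\alpha)$ has oscillation at most $6\Lambda t$. By \eqref{eq:pairing}, its pairing with $\mu-\alpha$ is also at most $6\Lambda t$. Integrating in $t$ gives, for $\gamma\in[0,1]$,
\begin{equation}\label{eq:descent}
\B(\alpha+\gamma(\mu-\alpha))\le\B(\alpha)+\gamma\scal{\nabla\B(\alpha)}{\mu-\alpha}+3\Lambda\gamma^2.
\end{equation}
Put $h_k=\B(\alpha_k)-\inf\B$ and $C_k=6\Lambda+\Delta_k/\gamma_k$. The claim is that $h_k\le\gamma_kC_k$. Convexity gives $h_k\le\scal{w_k}{\alpha_k}-\min w_k$. In particular $h_0\le\osc w_0\le2\D\le2\Lambda$ by \eqref{eq:modulus}, which settles $k=0$. If the claim holds for $k$, then \eqref{eq:fw} and \eqref{eq:descent} give
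\[
h_{k+1}\le(1-\gamma_k)h_k+\tfrac12\gamma_k^2C_k\le\gamma_k\big(1-\tfrac12\gamma_k\big)C_k\le\gamma_{k+1}C_{k+1},
\]
because $(k+1)(k+3)\le(k+2)^2$ and $(C_k)$ is nondecreasing.
\end{proof}

\section{Sample complexity}\label{app:sample}

Fix $n$, and let $\xi$ and $\xi'$ denote standard Gaussian vectors of the appropriate dimensions. The Gaussian complexity of a nonempty bounded set $\Phi\subset\cont$ is
\[
G(\Phi)=\sup_{y_1,\dots,y_n\in\X}\ \frac1{\sqrt n}\,\E\sup_{\phi\in\Phi}\sum_{i=1}^n\xi_i\phi(y_i).
\]
All suprema over $\Phi$ are measurable, since $\cont$ is separable.

\begin{fact}[see, e.g., \cite{Wainwright}]\label{fact}\leavevmode
\begin{enumerate}
\item[\rm(i)] {\rm(Gaussian symmetrization.)} If $\hat\beta$ is the empirical measure of $n$ independent draws from $\beta$, then $\E\sup_{\phi\in\Phi}\pm\scal\phi{\hat\beta-\beta}\le\sqrt{2\pi/n}\,G(\Phi)$ for either sign.
\item[\rm(ii)] {\rm(Sudakov-Fernique.)} If two bounded families $(a_t)$ and $(a'_t)$ in Euclidean spaces satisfy $\|a_s-a_t\|\le\|a'_s-a'_t\|$ for all $s,t$, then $\E\sup_t\xi\cdot a_t\le\E\sup_t\xi'\cdot a'_t$.
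\item[\rm(iii)] {\rm(McDiarmid.)} Let $F$ be a function of independent variables that changes by at most $b_i$ when only the $i$-th variable changes. Then $F\le\E F+\big(\frac12\log(1/\tau)\sum_ib_i^2\big)^{1/2}$ with probability at least $1-\tau$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:deviation}
Let the functions in $\Phi$ take values in $[0,b]$. Let $\hat\beta_1,\dots,\hat\beta_m$ be the empirical measures of independent samples of size $n$ from $\beta_1,\dots,\beta_m$, and put $W_j=\sup_{\phi\in\Phi}|\scal\phi{\hat\beta_j-\beta_j}|$. With probability at least $1-\tau$,
\[
\sum_{j=1}^m\omega_jW_j\le\big(b+6G(\Phi)\big)\sqrt{\frac{\log(3/\tau)}n}.
\]
\end{lemma}

\begin{proof}
Fix $\phi_0\in\Phi$. Then $W_j$ is at most $|\scal{\phi_0}{\hat\beta_j-\beta_j}|$ plus the difference between the supremum and the infimum of $\scal\phi{\hat\beta_j-\beta_j}$ over $\Phi$. The variance of $\phi_0$ is at most $b^2/4$, so Fact~\ref{fact}(i) gives $\sqrt n\,\E W_j\le b/2+2\sqrt{2\pi}\,G(\Phi)$. Changing one point of the $j$-th sample changes the weighted sum by at most $\omega_jb/n$, and the squares of these $mn$ numbers add up to at most $b^2/n$. The result follows from Fact~\ref{fact}(iii), since $2\sqrt{2\pi}\le6$ and, for $\ell=\log(1/\tau)$, both $1$ and $\frac12+\sqrt{\ell/2}$ are at most $\sqrt{1+\ell}\le\sqrt{\log(3/\tau)}$.
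\end{proof}

\paragraph{Kernel sections and their mixtures.} Under \eqref{eq:lipcost} we have $\sn{K_x-K_{x'}}\le(\kappa L/\eps)\|x-x'\|$. Apply Fact~\ref{fact}(ii) with $a_x=n^{-1/2}(K_x(y_i))_{i\le n}$ and $a'_x=(\kappa L/\eps)(x-x_o)\in\R^d$. Since $\E\|\xi'\|\le\sqrt d$, we get
\begin{equation}\label{eq:G0}
G(\{K_x:x\in\X\})\le G_0:=\kappa\sqrt d\,L\operatorname{diam}(\X)/\eps.
\end{equation}
Let $\mathcal Q=\{\int K_x\,d\mu(x):\mu\in\prob\}$. Its elements take values in $[1,\kappa]$. Taking mixtures does not increase the supremum of a linear functional, so $G(\mathcal Q)\le G_0$ as well.

\begin{proof}[Proof of Thm.~\ref{thm:sample}]
Use Lemma~\ref{lem:comparison} with $\beta'=\hat\beta$, and let $u,u'$ be the corresponding anchored first potentials. Put $\eta=\sn Z$ and $\theta=\osc(u-u')/\eps$. Then
\[
(1+\theta)(1-\eta)\le(1+\theta)\min(f'/f)\le e^\theta\min(f'/f)=\max(f'/f)\le1+\eta,
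\]
that is, $\theta\le(2+\theta)\eta$. Since $\theta\le2\D/\eps$ by \eqref{eq:modulus}, we obtain
\begin{equation}\label{eq:uZ}
\sn{u-u'}\le\eps\theta\le2(\eps+\D)\sn Z.
\end{equation}
The class $\Phi=\{(K_x-1)g:x\in\X\}$ does not depend on the sample. By \eqref{eq:bounds}, its values lie in $[0,b]$ with $b=\kappa(\kappa-1)\le\kappa^2\D/\eps$, and Fact~\ref{fact}(ii) with \eqref{eq:G0} gives $G(\Phi)\le\kappa G_0$. Hence $b+6G(\Phi)\le\kappa^2r/\eps$. By Lemma~\ref{lem:deviation} with $m=1$, we have $\sn Z\le(\kappa^2r/\eps)\sqrt{\log(3/\tau)/n}$ with probability at least $1-\tau$. Insert this in \eqref{eq:uZ}.
\end{proof}

\begin{remark}[Uniformity in $\alpha$]
At the price of a factor $2\kappa$, the bound of Thm.~\ref{thm:sample} holds for all $\alpha$ on a single event. Indeed, \eqref{eq:scalings} and \eqref{eq:bounds} give $1/g=\scal f\alpha\,q$ with $q\in\mathcal Q$ and $\scal f\alpha\ge1/\kappa$. So $\sn Z\le\kappa\sup_{\phi\in\Phi}|\scal\phi{\hat\beta-\beta}|$ for the class $\Phi=\{(K_x-1)/q:x\in\X,\ q\in\mathcal Q\}$, which does not depend on $\alpha$ and has $b=\kappa-1$. The map $(s,t)\mapsto(s-1)/t$ is $\kappa$-Lipschitz on $[1,\kappa]^2$, so Fact~\ref{fact}(ii), with the vectors $\kappa(K_x(y_i),q(y_i))_{i\le n}\in\R^{2n}$, gives $G(\Phi)\le2\kappa G_0$. Thus $b+6G(\Phi)\le2\kappa^2r/\eps$, and we conclude as before.
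\end{remark}

The iterates in Thm.~\ref{thm:general} depend on the samples, so we compare the two objectives uniformly in $\alpha$. The reduction to an empirical process over potentials is as in \cite{MNW}, and the treatment of logarithms of mixtures is as in \cite{RPM}.

\begin{proof}[Proof of Thm.~\ref{thm:general}]
Let $\Phi=\{\eps\log q:q\in\mathcal Q\}$. Its values lie in $[0,\D]$. The logarithm is $1$-Lipschitz on $[1,\kappa]$, so $G(\Phi)\le\eps G_0$ by Fact~\ref{fact}(ii). By Lemma~\ref{lem:deviation}, with probability at least $1-\tau$,
\[
W:=\sum_{j=1}^m\omega_jW_j\le\kappa r\sqrt{\log(3/\tau)/n}.
\]
Let $\alpha\in\prob$ be arbitrary, and let $v$ and $\hat v$ be second potentials of $(\alpha,\beta_j)$ and $(\alpha,\hat\beta_j)$. Applying \eqref{eq:support} in both orders with $\alpha'=\alpha$ gives
\[
\scal v{\hat\beta_j-\beta_j}\le\OT(\alpha,\hat\beta_j)-\OT(\alpha,\beta_j)\le\scal{\hat v}{\hat\beta_j-\beta_j}.
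\]
By \eqref{eq:system}, $-v$ and $-\hat v$ belong to $\Phi$ up to additive constants. The middle term is therefore at most $W_j$ in absolute value. It follows that $\hB=\sum_j\omega_j\Sk(\cdot,\hat\beta_j)$ satisfies $|\hB-\B-C|\le W$ on $\prob$, where $C=\frac12\sum_j\omega_j\big(\OT(\beta_j,\beta_j)-\OT(\hat\beta_j,\hat\beta_j)\big)$ does not depend on $\alpha$. Hence
\[
\B(\alpha_k)-\inf\B\le\hB(\alpha_k)-\inf\hB+2W,
\]
and Thm.~\ref{thm:fw} applied to $\hB$ completes the proof.
\end{proof}

\end{document}
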